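# Lovász-Schrijver Hierarchies Do Not Suffice for the Edge Relaxation of Directed Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the integrality gap left by $R$ rounds of the Lovász-Schrijver hierarchy on the natural edge relaxation of Directed Steiner Tree. For every fixed $\ell\ge4$ and all $\ell\le R\le k$, the worst-case gap in $\ell$-layered graphs with $k$ terminals is $\Theta(\sqrt{k/R})$, with or without semidefinite constraints. This refutes the statement of Friggstad et al. that $2\ell$ rounds reduce the gap to $O(\ell\log k)$. The tight instances are very large compared with $k$. We also construct 4-layered instances on $n$ nodes where a gap of $n^{\Omega(1)}$ survives $n^{\Omega(1)}$ semidefinite rounds, although four rounds of Sherali-Adams reduce it to $O(\log k)$.

The failure depends on the formulation. If one flow per edge is added to the LP, then $\ell-1$ rounds of the linear hierarchy do give a gap of $O(\ell\log k)$.

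## 1 Introduction

An instance of Directed Steiner Tree (DST) consists of a directed graph $G=(V,E)$ with costs $c_e\ge0$, a root $r$, and a set $X$ of terminals. We seek a cheapest set of edges containing a path from $r$ to each terminal. All other nodes are *Steiner nodes*. We write $n=|V|$ and $k=|X|$, and $OPT$ denotes the optimum cost.

**Definition 1.** *An instance is* $\ell$-layered *if $V$ has a partition $V_0=\{r\},V_1,\dots,V_\ell=X$ such that each edge goes from some $V_i$ to $V_{i+1}$.*

Layered instances are central because of the height reduction of Zelikovsky [16], which underlies the $O(k^\epsilon)$-approximation of Charikar et al. [4]. Friggstad, Könemann, Kun-Ko, Louis, Shadravan and Tulsiani [7] studied the following edge relaxation.

$$
\begin{aligned}
\min\quad&\textstyle\sum_{e}c_ex_e&&&&\text{(P1)}\\
\text{s.t.}\quad&x(\delta^{in}(t))\ge1&&t\in X&&(1)\\
&x(\delta^{in}(v))\le1&&v\ne r&&(2)\\
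&x(\delta^{in}(v))\ge x_e&&v\text{ Steiner},\ e\in\delta^{out}(v)&&(3)\\
&0\le x_e\le1&&e\in E
\end{aligned}
$$

Let $\mathcal P$ be its polytope. Let $\mathcal P^{cut}\subseteq\mathcal P$ be obtained by adding the constraints of the standard cut LP,

$$x(\delta^{in}(U))\ge1\qquad\text{for all }U\subseteq V-r\text{ with }U\cap X\neq\emptyset.\tag{4}$$

In 4-layered graphs the cut LP has gap $\Omega(\sqrt k)$, by Zosin and Khuller [17], and gap $n^{\Omega(1)}$, by Li and Laekhanukit [11]. Rothvoss [14] reduced the gap to $O(\ell\log k)$ by applying $O(\ell)$ rounds of the Lasserre hierarchy to a flow formulation. It then turned out that linear lifts can do the same.

**Theorem 1 (Friggstad et al. [7]).** *In $\ell$-layered instances, $\ell$ rounds of the Sherali-Adams hierarchy reduce the gap of (P1) to $O(\ell\log k)$. In 3-layered instances, the cut LP itself has gap $O(\log k)$.*

The other main result of [7], its Theorem 3, states that $2\ell$ rounds of the weaker Lovász-Schrijver hierarchy also reduce the gap of (P1) to $O(\ell\log k)$. Its proof was deferred to a full version, and we know of no published proof. The statement continues to be quoted [10, 11, 13].

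Recent work gives lower bounds for the stronger hierarchies. Hajiaghayi and Yun [10] show that $\Theta(\ell)$ rounds of Sherali-Adams or Lasserre on the flow formulation are necessary and sufficient for a gap of $O(\ell\log k)$. Belgi and Nutov [3] determine round thresholds for flow and cut formulations with unit costs. In view of Theorem 1 and [14], lower bounds for these hierarchies cannot go beyond $O(\ell)$ rounds.

### 1.1 Our Results and Techniques

Let $\mathrm{LS}_R$ and $\mathrm{LS}^+_R$ denote $R$ rounds of the linear and semidefinite Lovász-Schrijver hierarchies (see Section 2.1). Our main result is a pair of matching bounds.

**Theorem 2.** *For all $k,R\ge1$ and $\ell\ge4$, there is an $\ell$-layered instance with $k$ terminals on which $\mathrm{LS}^+_R(\mathcal P^{cut})$ has integrality gap at least $\frac1{44}\sqrt{k/R}$.*

**Theorem 3.** *For $R\ge\ell$, the integrality gap of $\mathrm{LS}_R(\mathcal P)$ on any $\ell$-layered instance is at most $1+48\sqrt{k/\lfloor R/\ell\rfloor}$.*

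Since $\mathrm{LS}^+_R(\mathcal P^{cut})\subseteq\mathrm{LS}_R(\mathcal P)$, both hierarchies have worst-case gap $\Theta(\sqrt{k/R})$ for fixed $\ell\ge4$ and $\ell\le R\le k$. In particular, a logarithmic gap in 4-layered graphs takes $\Theta(k/\log^2k)$ rounds, rather than eight. So Theorem 3 of [7] is false, as is the Lovász-Schrijver half of its Theorem 4. The Sherali-Adams results of [7] are unaffected. Four layers are necessary: in 3-layered graphs, three rounds imply (4) by Lemma 1 below, and Theorem 1 applies.

The next result is polynomial in the size of the graph. It holds even if a bound on the objective is added before lifting.

**Theorem 4.** *There are a constant $\epsilon>0$ and infinitely many 4-layered instances such that, for some $R\ge n^\epsilon$,*
$$\mathrm{LS}^+_R\big(\{x\in\mathcal P^{cut}:c(x)\le OPT/n^\epsilon\}\big)\ne\emptyset .$$

Thus four rounds of Sherali-Adams beat polynomially many rounds of $\mathrm{LS}^+$ by a polynomial factor. The closest separation we know is for dense Max Cut [6, 15], where the factor is constant and the Lovász-Schrijver hierarchy is the linear one. For refutations, rather than approximation, related separations follow from rank lower bounds for pebbling formulas [9].

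Finally, the statement of [7] can be repaired by changing the LP.

**Theorem 5.** *There is an extended relaxation with $O(|E|^2)$ variables and constraints on which $\ell-1$ rounds of the linear Lovász-Schrijver hierarchy give gap $O(\ell\log k)$ in $\ell$-layered instances.*

This relaxation has one flow per edge. We do not settle the case of Rothvoss' formulation, which has one flow per terminal.

Our lower bounds exploit the fact that conditioning in the Lovász-Schrijver hierarchy may depend on the order of the edges. Conditioning on the edge entering a terminal must keep the solution cheap on average. There is no such requirement for an edge higher in the graph. We copy the higher edges so often that each has a tiny value. When one of them is conditioned on, we answer with a distribution over very expensive integral trees. This freedom is large enough to make the matrices positive semidefinite as well.

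The underlying set systems and the bound on $OPT$ are adapted from [17, 11]. Bamas [2] used the set system of [11] against one round of Sherali-Adams for a related arborescence problem. As usual for Lovász-Schrijver lower bounds [1], we exhibit a family of points that is closed under conditioning.

Section 2 defines the hierarchies and Section 3 proves Theorem 3. Sections 4 and 5 prove Theorems 2 and 4. Section 6 proves Theorem 5.

## 2 Preliminaries

### 2.1 The Lovász-Schrijver Hierarchy

For a convex set $\mathcal Q\subseteq[0,1]^E$, let $cone(\mathcal Q)=\{\lambda(1,x):\lambda\ge0,\ x\in\mathcal Q\}$. The new coordinate has index $0$.

**Definition 2 ([12]).** *Let $\mathrm{LS}_0(\mathcal Q)=\mathcal Q$. A point $y$ lies in $\mathrm{LS}_{R+1}(\mathcal Q)$ if there is a symmetric matrix $Y$, indexed by $\{0\}\cup E$, such that*

1. *the row $Y_0$ and the diagonal of $Y$ both equal $(1,y)$;*
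2. *for every $e$, both $Y_e$ and $Y_0-Y_e$ lie in $cone(\mathrm{LS}_R(\mathcal Q))$.*

*We call $Y$ a* protection matrix. *The sets $\mathrm{LS}^+_R(\mathcal Q)$ are defined in the same way, with the extra requirement $Y\succeq0$ in every round.*

These sets are convex, decrease with $R$, and contain all integral points of $\mathcal Q$.

**Lemma 1.** *Let the instance be $\ell$-layered, let $y\in\mathrm{LS}_R(\mathcal P)$ with $R\ge\ell$, and let $t\in X$. There is a random pair $(P,y')$ such that $P$ is an $r$–$t$ path, $y'\in\mathrm{LS}_{R-\ell}(\mathcal P)$ equals 1 on $P$, and $\mathrm E[y']=y$.*

*Proof.* Suppose $y(\delta^{in}(v))=1$, as holds for $v=t$, and let $Y$ be a protection matrix. For each edge $f$, both $Y_f$ and $Y_0-Y_f$ satisfy the homogenized constraint (2) at $v$. Their sum is tight, so both are tight. By symmetry of $Y$, this says $Y_0=\sum_{e\in\delta^{in}(v)}Y_e$.

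Choose $e\in\delta^{in}(v)$ with probability $y_e$ and pass to the point $Y_e/y_e$. This preserves the expectation and sets coordinate $e$ to 1. Coordinates equal to 1 remain so. By (2) and (3), the tail of $e$ is the root or now has indegree 1. Repeat from the tail, $\ell$ times in all. ∎

### 2.2 Notation

We write $c(x)=\sum_ec_ex_e$ and $[M]=\{1,\dots,M\}$. The symbol $\mathbf 1[\cdot]$ denotes an indicator. A *tree* is an arborescence rooted at $r$, whose leaves may be Steiner nodes. It is *complete* if it contains $X$. The incidence vector of a complete tree is an integral point of $\mathcal P^{cut}$.

## 3 Rounding after $R$ Rounds

We begin with the upper bound. The division into heavy and light nodes is in the spirit of junction tree arguments [5]. Fix $y\in\mathrm{LS}_R(\mathcal P)$ and any $C>0$ with $c(y)\le C$. Put $g=\lfloor R/\ell\rfloor$.

**Lemma 2.** *Let $U\subseteq X$ and $u=|U|\ge g$. Some nonempty $W\subseteq U$ can be connected to $r$ at cost at most $24C|W|/\sqrt{ug}$.*

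*Proof.* Let $L=\sqrt{u/g}$ and $D=16LC/u=16C/\sqrt{ug}$. We maintain a point $y'$, initially $y$, and a subgraph $F$, initially the node $r$. Let $W$ be the set of terminals of $U$ at distance at most $D$ from a node of $F$.

In one step, we choose $t\in U\setminus W$ uniformly and apply Lemma 1 to $y'$ and $t$. We add the resulting path $P_t$ to $F$ and replace $y'$ by the resulting point. We stop after $g$ steps, or earlier if $c(y')>4C$ or $|W|>u/2$. At the end, $\mathrm E[c(F)]\le\mathrm E[c(y')]\le C$.

Consider one step. Call a node *heavy* if at least $L$ terminals of $U\setminus W$ are within distance $D$ from it. Each $t\in U\setminus W$ is at distance more than $D$ from $r$. Hence the edges of $P_t$ whose heads are within distance $D$ of $t$ have total cost more than $D$. Also $\Pr[e\in P_t]\le y'_e$. Summing over the edges whose heads are not heavy gives
$$D\sum_{t\in U\setminus W}\Pr[P_t\text{ has no heavy node}]\le L\,c(y')\le4LC .$$
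Since $|U\setminus W|\ge u/2$, the sampled path has a heavy node with probability at least $1/2$. So each step increases $|W|$ by at least $L/2$ in expectation.

By Markov's inequality, the process ends with $c(y')>4C$ with probability at most $1/4$. If it ends with $|W|>u/2$ with probability at least $1/4$, then $\mathrm E|W|\ge u/8$. Otherwise it makes $g$ steps with probability at least $1/2$, and $\mathrm E|W|\ge Lg/4$. In both cases $\mathrm E|W|\ge\sqrt{ug}/8$.

Thus some outcome has $W\neq\emptyset$ and $c(F)\le8C|W|/\sqrt{ug}$. Joining $W$ to $F$ costs at most $D|W|$ more. ∎

*Proof of Theorem 3.* Apply Lemma 2 to the unconnected terminals while at least $g$ remain. The total cost is at most $\sum_{u=1}^k24C/\sqrt{ug}\le48C\sqrt{k/g}$. Then, starting from $y$, apply Lemma 1 to the remaining terminals in turn. The union of their paths has expected cost at most $C$. ∎

## 4 Lovász-Schrijver Gap for 4-Layered Graphs

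Both lower bounds come from one construction.

**Definition 3.** *Let $0<\sigma\le1$. An* $(R,\sigma)$-design *on $X$ consists of a set $\mathcal A$ of* hubs*, a multiset $\mathcal B$ of nonempty subsets of $X$ called* blocks*, and a hub $\alpha(B,t)$ for each block $B$ and each $t\in B$. For some $s\ge1$, we require the following.*

- **(D1)** *Each terminal lies in exactly $s$ blocks. Any two terminals lie together in at most $s/(2R)$ blocks.*
- **(D2)** *For each block $B$, the map $t\mapsto\alpha(B,t)$ is injective.*
- **(D3)** *For each $t$ and $A$, at most $\sigma s$ blocks $B\ni t$ have $\alpha(B,t)=A$.*

Put $h=\max\{1000,k,R,|\mathcal A|\}$. Summing (D3) over $A$ shows $\sigma\ge1/h$. Repeating each block $h^6$ times preserves (D1)–(D3) and the ratio $|\mathcal B|/s$. We do this, so that $s\ge h^6$.

A *type* is a symbol $a(A)$, $m(B,t)$ with $t\in B$, or $b(B)$. Let $n_0$ be the number of types, and let $M=3n_0^4s^2$. The graph has layers
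$$\{r\},\qquad\mathcal A\times[M],\qquad\mathcal B\times[M],\qquad\mathcal B,\qquad X .$$
For each type $\tau$ and each *index* $i\in[M]$ there is one edge, denoted $(\tau,i)$.

| Type | Edge with index $i$ | Cost |
|---|---|---|
| $a(A)$ | $r\to(A,i)$ | $c_1$ |
| $m(B,t)$ | $(\alpha(B,t),i)\to(B,i)$ | $0$ |
| $b(B)$ | $(B,i)\to B$ | $c_3$ |

There is also a *terminal edge* $Bt$ of cost 0 whenever $t\in B$.

**Proposition 1.** *For every $(R,\sigma)$-design, $\mathrm{LS}^+_R(\mathcal P^{cut})$ contains a point of cost*
$$7R\sigma|\mathcal A|\,c_1+10\,(|\mathcal B|/s)\,c_3.\tag{5}$$

We first derive the two theorems from this proposition.

### 4.1 Cost Analysis

The following count is essentially Lemma 3.1 of [11].

**Lemma 3.** *Suppose each hub $A$ has a set $J_A\subseteq X$ with $|J_A|\le c_1$, and $|B\setminus J_{\alpha(B,t)}|\le c_3$ whenever $t\in B$. Then $OPT\ge k$.*

*Proof.* In a complete tree, consider a terminal with ancestors $(A,i)\in V_1$ and $B\in V_3$. Charge it to the edge entering $(A,i)$ if it lies in $J_A$, and to the edge entering $B$ otherwise. No edge receives more charges than its cost. ∎

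*Proof of Theorem 2.* We may assume $k\ge16R$, since every gap is at least 1. We may also assume $\ell=4$, since placing a free path above the root only adds coordinates equal to 1.

We use the set system of [17] with $d=\lfloor\frac14\sqrt{k/R}\rfloor$. The hubs are the $d$-subsets of $X$, the blocks are the $(d+1)$-subsets, and $\alpha(B,t)=B-t$. Of the blocks containing one terminal, a fraction $d/(k-1)\le1/(2R)$ contain any given second terminal. So this is an $(R,\sigma)$-design with $\sigma=1/\binom{k-1}{d}$. It has $\sigma|\mathcal A|=k/(k-d)\le2$ and $|\mathcal B|/s=k/(d+1)$.

Take $c_1=d$, $c_3=1$ and $J_A=A$. Then $OPT\ge k$, while (5) is at most $14Rd+10k/(d+1)\le44\sqrt{kR}$. ∎

*Proof of Theorem 4.* We use a product version of the set system of [11], and split its blocks by hashing to obtain (D1).

Let $d$ be large and $R=\lceil1.05^d\rceil$. Let $w\le d$ be least with $32^w\ge2R$. Put $X=\mathcal A=\mathbb F_{32}^d$, identified with the field of order $32^d$ through a basis. A *box* is a product of $d$ two-element subsets of $\mathbb F_{32}$. For each box $Q$ and each field element $\gamma$, partition the points $t\in Q$ by the first $w$ coordinates of $\gamma t$. The nonempty parts are the blocks. Let $\alpha(B,t)$ be the corner of $Q$ opposite to $t$.

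Each terminal lies in $31^d$ boxes, and hence in $31^d32^d$ blocks. Two points of a box lie in the same part for a fraction $32^{-w}$ of the values of $\gamma$. Two opposite corners determine the box. So we have an $(R,31^{-d})$-design. There are $k\,31^d/2^d$ boxes, so $|\mathcal B|/s\le32^wk/2^d\le64Rk/2^d$.

Let $J_A$ be the set of points agreeing with $A$ in at least $d/4$ coordinates. Then $|J_A|\le2^d32^{3d/4}\le27^d$. If $A$ is a corner of $Q$, Hoeffding's inequality gives $|Q\setminus J_A|\le2^de^{-d/8}\le1.8^d$. Take $c_1=27^d$ and $c_3=1.8^d$. Then $OPT\ge k$, and Proposition 1 gives a point $z$ of cost $C\le647Rk\cdot0.9^d$. Thus $OPT/C=\Omega(1.05^d)$, and the graph has $2^{O(d)}$ nodes.

It remains to add the bound on the objective. Let $C^*$ be the total cost of all edges. Take $H=\lceil RC^*/C\rceil=2^{O(d)}$ copies of the instance, sharing only the root. The polytope $\mathcal P^{cut}$ of the union is the product of those of the copies. Let $\mathcal Q$ be its intersection with $c(x)\le2HC$.

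Consider a point $y=(y^1,\dots,y^H)$ in which every component survives $R-j$ rounds of $\mathrm{LS}^+$ in its own copy, and all but at most $j$ components equal $z$. We show $y\in\mathrm{LS}^+_{R-j}(\mathcal Q)$ by downward induction on $j$.

For $j=R$, the cost is at most $HC+RC^*\le2HC$. For $j<R$, combine protection matrices of the components, using the off-diagonal blocks $y^i(y^{i'})^T$. The result $Y$ is positive semidefinite, because $Y-(1,y)(1,y)^T$ is block diagonal with positive semidefinite blocks. Each of $Y_e$ and $Y_0-Y_e$ is a multiple of a point differing from $y$ only in the copy containing $e$. So the induction hypothesis applies.

The case $j=0$ shows $\mathrm{LS}^+_R(\mathcal Q)\neq\emptyset$. The union has optimum at least $Hk$ and has $2^{O(d)}$ nodes, which proves the theorem. ∎

### 4.2 Feasibility

We now describe the points that arise under conditioning. Each consists of a tree that has already been bought and a fractional solution on the rest of the graph.

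For a vector $y$ indexed by types, we write $y_A$, $y_{B,t}$ and $y_B$ for its coordinates at $a(A)$, $m(B,t)$ and $b(B)$. For $0\le j\le R$, put $\lambda_j=2^{j/R}$ and $\varphi_j=(2-j/R)/s$.

**Definition 4.** *A* state of age $j$ *consists of:*

- *a tree $T$, where $X'$ denotes the set of terminals outside $T$;*
- *sets $I\subseteq[M]$ and $\mathcal L\subseteq\mathcal B$ with $\mu:=|I|\ge M-j$, such that $T$ contains no node with index in $I$ and no node of $\mathcal L\subseteq V_3$;*
- *for each $t\in X'$, a probability distribution $p_t$ on the blocks of $\mathcal L$ containing $t$, with $p_t(B)=0$ in all other cases;*
- *a weight $y_\tau$ for each* live *type, meaning each type other than $b(B)$ with $B\notin\mathcal L$.*

*We require*

- **(S1)** $p_t(B)\le\lambda_j/s$;
- **(S2)** $\varphi_j+8p_t(B)/\lambda_j\le y_B\le10/s$ *for all $B\in\mathcal L$ and $t\in X$;*
- **(S3)** $(7R-3j)\sigma\le y_A\le7R\sigma$;
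- **(S4)** $(200R-3j)/s\le y_{B,t}\le200R/s$.

The *live edges* are the edges $(\tau,i)$ with $\tau$ live and $i\in I$, and the edges $Bt$ with $B\in\mathcal L$ and $t\in B\cap X'$. The *point* $z$ of the state equals 1 on $T$. It equals $y_\tau/\mu$ on a live edge $(\tau,i)$, equals $p_t(B)$ on a live edge $Bt$, and is 0 elsewhere.

Every state satisfies
$$p_t(B)\le\tfrac2s,\qquad\tfrac1s\le y_B\le\tfrac{10}s,\qquad\tfrac{197}s\le y_{B,t}\le\tfrac{200h}s,\qquad\tfrac4h\le4\sigma\le y_A\le7h.\tag{6}$$
Also $\mu-1\ge2n_0^4s^2\ge h^{12}$. We use these bounds and $s\ge h^6$ freely.

**Lemma 4.** *The point of any state lies in $\mathcal P^{cut}$.*

*Proof.* Constraints (1) and (2) are immediate. Constraint (3) follows from $p_t(B)\le y_B\le y_{B,t}\le y_A$. For (4), it suffices to send a unit flow to each $t\in X'$. Send $p_t(B)/\mu$ along the path $r,(\alpha(B,t),i),(B,i),B,t$ for each $B$ and each $i\in I$. By (D3), the flow on $(a(A),i)$ is at most $2\sigma/\mu\le y_A/\mu$. The other capacities hold by the same chain of inequalities. ∎

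Let $\mathcal K_j$ be the convex cone generated by the vectors $(1,x)$, where $x$ is a complete tree or the point of a state of age $j$. The next lemma is the main step, and Section 5 proves it.

**Lemma 5.** *Let $z$ be the point of a state of age $j<R$. There is a matrix $Y\succeq0$ whose row $Y_0$ and diagonal equal $(1,z)$, and such that $Y_e,\ Y_0-Y_e\in\mathcal K_{j+1}$ for every edge $e$.*

*Proof of Proposition 1.* By Lemmas 4 and 5 and downward induction, the point of each state of age $j$ lies in $\mathrm{LS}^+_{R-j}(\mathcal P^{cut})$. Take $T=\{r\}$, $I=[M]$, $\mathcal L=\mathcal B$ and $p_t(B)=1/s$ for $t\in B$. Set every weight to its upper bound. This is a state of age 0, and its cost is (5). ∎

## 5 The Protection Matrices

Fix a state of age $j<R$. The matrix $Y$ has three ingredients.

**Two terminal edges.** For $B\in\mathcal L$, let $q_B=y_B-\varphi_j$ and $\pi_t(B)=p_t(B)/q_B$, with $0/0=0$. Roughly, $\pi_t(B)$ is the probability that $t$ joins $B$ once another terminal has chosen $B$. By (S2), $\pi_t(B)\le1/4$. For $t\neq t'$, (D1) gives
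$$\gamma_{tt'}:=\sum_Bp_t(B)\pi_{t'}(B)=\gamma_{t't}\le\frac1{4R}.$$

**A terminal edge and a higher edge.** For a live edge $Bt$, define a vector $\chi_{B,t}$ on live types. It equals 1 at $a(\alpha(B,t))$ and at $m(B,t)$. It equals $\kappa_{B,t}=(1-y_B)/(1-p_t(B))$ at $b(B)$, and is 0 elsewhere. Note that $0\le1-\kappa_{B,t}\le y_B$.

Put $\bar\chi_t=\sum_Bp_t(B)\chi_{B,t}$. This vector is at most $2\sigma$ at $a(A)$, at most $2/s$ at each $m$-type, and at most $p_t(B)$ at $b(B)$. In particular $\bar\chi_t\le y$.

**Two higher edges.** We define a measure $\nu$ on sets of live types, which we call *branches*. Each hub $A$ contributes total mass $y_A$, distributed as the following random set.

1. Include $a(A)$.
2. Independently for each pair $(B,t)$ with $\alpha(B,t)=A$, include $m(B,t)$ with probability $\eta_{B,t}=y_{B,t}/y_A\le1/100$.
3. Independently for each included $m(B,t)$, include $b(B)$ with probability $\rho_B=y_B/\sum_{t'\in B}y_{B,t'}\le10/197$. Here $\rho_B=0$ if $B\notin\mathcal L$.

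By (D2), the pairs in the second step have distinct blocks. So a branch, placed at any one index, forms a tree. Let $S_{\tau\tau'}$ be the mass of the branches containing both $\tau$ and $\tau'$. Then $S_{\tau\tau}=y_\tau$.

For edges with different indices we use $N=h^3yy^T+\Delta$. Here $\Delta$ is the symmetric matrix on live types whose only nonzero entries are
$$\Delta_{a(A),a(A)}=8h,\quad\Delta_{m(B,t),m(B,t)}=\tfrac{50h}s,\quad\Delta_{m(B,t),b(B)}=\tfrac2s,\quad\Delta_{b(B),b(B)}=-h^3y_B^2 .$$
All entries of $N$ lie in $[0,s]$, and $N_{b(B),b(B)}=0$.

**The matrix.** Set $Y_0=(1,z)$. The row of an edge of $T$ equals $Y_0$, and the row of any other edge that is not live is zero. On live edges, for $t\ne t'$ and $i\ne i'$, set
$$
\begin{aligned}
Y_{Bt,B't}&=p_t(B)\,\mathbf 1[B=B'],&&(7)\\
Y_{Bt,B't'}&=p_t(B)\Big(\mathbf 1[B=B']\,\pi_{t'}(B)+p_{t'}(B')\big(1-\pi_{t'}(B)-\pi_t(B')+\gamma_{tt'}\big)\Big),&&(8)\\
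Y_{Bt,(\tau,i)}&=p_t(B)\big(y_\tau+\chi_{B,t}(\tau)-\bar\chi_t(\tau)\big)/\mu,&&(9)\\
Y_{(\tau,i),(\tau',i)}&=\frac{S_{\tau\tau'}}\mu,\qquad Y_{(\tau,i),(\tau',i')}=\frac{N_{\tau\tau'}}{\mu(\mu-1)}.&&(10)
\end{aligned}
$$
This defines a symmetric matrix with diagonal $(1,z)$. Summing (7)–(9) over $B$ gives
$$\sum_BY_{Bt}=Y_0\qquad\text{for each }t\in X'.\tag{11}$$

### 5.1 Positive Semidefiniteness

**Lemma 6.** $Y\succeq0$.

*Proof.* It suffices to find Gram vectors for coordinate 0 and the live edges.

Let $\theta$ be a vector on live types. Put $\bar\theta_{B,t}=\theta_{B,t}+\rho_B\theta_B$, omitting the last term if $B\notin\mathcal L$. For each hub, compute the mean and variance of the sum of $\theta$ over a random branch. This gives
$$\theta^TS\theta=\sum_Ay_A\Big(\theta_A+\!\!\sum_{\alpha(B,t)=A}\!\!\eta_{B,t}\bar\theta_{B,t}\Big)^2+\sum_{B,t}y_{B,t}(1-\eta_{B,t})\bar\theta_{B,t}^2+\sum_{B\in\mathcal L}y_B(1-\rho_B)\theta_B^2.\tag{12}$$

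*Step 1: terminal edges.* Take mutually orthogonal vectors $v_0$, $\xi_B$ and $\xi_{B,t}$, for $B\in\mathcal L$ and live edges $Bt$. Their squared norms are $1$, $q_B$ and $p_t(B)(1-\pi_t(B))$. Put
$$u_{B,t}=\pi_t(B)\xi_B+\xi_{B,t},\qquad v_{Bt}=p_t(B)v_0+u_{B,t}-p_t(B)\sum_{B'}u_{B',t}.$$
Then $\|u_{B,t}\|^2=p_t(B)$, and $\langle u_{B,t},u_{B,t'}\rangle=p_t(B)\pi_{t'}(B)$ for $t\neq t'$. The vectors $u$ of different blocks are orthogonal. Expanding the inner products of the $v_{Bt}$ gives (7) and (8).

*Step 2: types.* For a live type $\tau$, put
$$u_\tau=\sum_{B\in\mathcal L}\mathbf 1[\tau=b(B)]\,\xi_B+\sum_{Bt\text{ live}}\frac{\chi_{B,t}(\tau)-\mathbf 1[\tau=b(B)]}{1-\pi_t(B)}\,\xi_{B,t}.$$
Then $\langle u_\tau,u_{B,t}\rangle=p_t(B)\chi_{B,t}(\tau)$. We claim that the Gram matrix $\Gamma$ of the $u_\tau$ satisfies $\Gamma\preceq S+N-yy^T$.

By (D3), each hub equals $\alpha(B,t)$ for at most $hs$ pairs. Also $p_t(B)/(1-\pi_t(B))\le8/(3s)$. So Cauchy-Schwarz gives
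$$
\begin{aligned}
\theta^T\Gamma\theta&=\sum_Bq_B\theta_B^2+\sum_{Bt\text{ live}}\frac{p_t(B)}{1-\pi_t(B)}\big(\theta_{\alpha(B,t)}+\theta_{B,t}-(1-\kappa_{B,t})\theta_B\big)^2\\
&\le8h\sum_A\theta_A^2+\frac8s\sum_{B,t}\theta_{B,t}^2+\sum_B\Big(q_B+\frac{800h}{s^3}\Big)\theta_B^2 .
\end{aligned}
$$
On the other side, $N-yy^T\succeq\Delta$. Use the last sum in (12), together with $4|\theta_{B,t}\theta_B|\le40h\theta_{B,t}^2+\theta_B^2/(10h)$. We obtain
$$\theta^T(S+N-yy^T)\theta\ge8h\sum_A\theta_A^2+\frac{10h}s\sum_{B,t}\theta_{B,t}^2+\sum_B\Big(y_B-\rho_By_B-h^3y_B^2-\frac1{10s}\Big)\theta_B^2 .$$
Here $y_B\ge q_B+1/s$, $\rho_By_B\le0.51/s$ and $h^3y_B^2\le0.01/s$. So the last coefficient exceeds $q_B+1/(3s)$, and the claim follows.

Choose vectors $u'_\tau$, orthogonal to all previous ones, with Gram matrix $S+N-yy^T-\Gamma$. Put $v_\tau=y_\tau v_0+u_\tau+u'_\tau$. The $v_\tau$ have Gram matrix $S+N$, and $\langle v_\tau,v_{Bt}\rangle$ is $\mu$ times the entry (9).

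*Step 3: indices.* Every outer coefficient in (12) is at least $1/(2s)$. So each squared expression there is at most $2s\,\theta^TS\theta$. Solving successively for $\theta_B$, $\theta_{B,t}$ and $\theta_A$ gives $\theta_\tau^2\le2n_0^2s\,\theta^TS\theta$ for all $\tau$. The entries of $N$ lie in $[0,s]$, so
$$\theta^TN\theta\le2n_0^4s^2\,\theta^TS\theta\le(\mu-1)\,\theta^TS\theta .$$
Hence the tensor product with entries
$$\frac1\mu\Big(S_{\tau\tau'}-\frac{N_{\tau\tau'}}{\mu-1}\Big)\Big(\mathbf 1[i=i']-\frac1\mu\Big)$$
is positive semidefinite. Let $u''_{\tau,i}$ be Gram vectors for it, orthogonal to all previous ones. Assign $v_\tau/\mu+u''_{\tau,i}$ to the edge $(\tau,i)$. This gives (9) and (10), and the inner products with $v_0$ give $Y_0$. ∎

### 5.2 Conditioning on a Terminal Edge

**Lemma 7.** *For every live edge $Bt$, both $Y_{Bt}$ and $Y_0-Y_{Bt}$ lie in $\mathcal K_{j+1}$.*

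*Proof.* By (11), it suffices to treat $Y_{Bt}$. This row is zero if $p_t(B)=0$, so suppose $p_t(B)>0$. For $t'\in X'-t$, let $w_{t'}(B')=Y_{Bt,B't'}/p_t(B)$. By (8) and (11), $w_{t'}$ is a probability distribution.

Form a random state as follows.

1. Choose $i\in I$ uniformly and add the path $r,(\alpha(B,t),i),(B,i),B,t$ to $T$.
2. Add each edge $Bt'$ with $t'\in X'-t$ to $T$ with probability $w_{t'}(B)$.
3. Remove $i$ from $I$ and $B$ from $\mathcal L$.
4. Give the remaining live types the weights $y'=y-\bar\chi_t$.
5. For each remaining terminal $t'$, let $p'_{t'}$ be $w_{t'}$ conditioned on avoiding $B$.

Its expected point is $Y_{Bt}/p_t(B)$. This is clear on terminal edges. On an edge of type $\tau\neq b(B)$ the expectation is $(\chi_{B,t}(\tau)+y'_\tau)/\mu$, as in (9). On an edge of type $b(B)$ it is $1/\mu$. This also agrees with (9), since $y_B+\kappa_{B,t}(1-p_t(B))=1$.

We check that the state has age $j+1$. The bounds on $\bar\chi_t$ give (S3) and (S4). Fix $B'\ne B$, and write $\pi=\pi_{t'}(B)$ and $\pi'=\pi_t(B')$. Both are at most $1/4$, so (8) gives
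$$w_{t'}(B')\le p_{t'}(B')(1-\pi)(1-\pi')\Big(1+\frac1{2R}\Big),\qquad1-w_{t'}(B)\ge1-\pi-\frac3s\ge(1-\pi)\Big(1-\frac4s\Big).$$
Since $(1+\frac1{2R})/(1-\frac4s)\le2^{1/R}$, we get
$$\frac{p'_{t'}(B')}{\lambda_{j+1}}\le(1-\pi')\,\frac{p_{t'}(B')}{\lambda_j}.$$
This proves (S1). It also proves (S2), because
$$y'_{B'}\ge y_{B'}-p_t(B')=\varphi_j+(1-\pi')q_{B'}\ge\varphi_{j+1}+8p'_{t'}(B')/\lambda_{j+1}.\qquad∎$$

### 5.3 Conditioning on a Higher Edge

Fix $i\in I$. A *profile* $(w,Z,g)$ consists of:

- for each $t\in X'$, a distribution $w_t$ on the blocks of $\mathcal L$ containing $t$;
- a random set $Z$ that is either a branch or empty;
- a nonnegative vector $g$ on live types.

Its point equals 1 on $T$. On live edges, it equals $w_t(B)$ at $Bt$, $\Pr[\tau\in Z]$ at $(\tau,i)$, and $g_\tau/(\mu-1)$ at $(\tau,i')$ for $i'\neq i$. It is 0 elsewhere. Write $\zeta_B=\Pr[b(B)\in Z]$.

**Lemma 8.** *The point of a profile is a convex combination of complete trees if the following hold.*

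- **(a)** *$h^2\le g_A\le\mu-1$ for each hub $A$, and $\sum_{t\in B}g_{B,t}\le3h$ for each block $B$.*
- **(b)** *$g_B\le1-\zeta_B$ and $g_B\le\sum_{t\in B}g_{B,t}$ for each $B\in\mathcal L$.*
- **(c)** *For each $B\in\mathcal L$, either $\zeta_B=1$ or $\sum_tw_t(B)\le g_B$.*

*Proof.* We sample a complete tree with the required marginals. Start with $T$, and place a sample of $Z$ at index $i$. Let each $t\in X'$ choose its entering edge according to $w_t$.

For $B\in\mathcal L$, consider the event that some terminal chose $B$ but $b(B)\notin Z$. By (c), it has probability at most $g_B$. By (b), we can use extra randomness to enlarge it to an event $\mathcal E_B$ of probability exactly $g_B$ on which still $b(B)\notin Z$.

Give each block $B\in\mathcal B$ a list of types $m(B,t)$. If $\mathcal E_B$ occurs, start the list with one such type, chosen with probability proportional to $g_{B,t}$. By (b), this uses $m(B,t)$ at most $g_{B,t}$ times in expectation. Append further copies by randomly rounding the deficit up or down, so that the expected number is exactly $g_{B,t}$. By (a), the list has length at most $4h+1\le h^2$. Also round each $g_A$ up or down to an integer $n_A$ with mean $g_A$.

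Order $I-i$ uniformly at random, independently of these choices. Place $a(A)$ at the first $n_A$ indices. Place the entries of each list at successive indices, starting from the first. If $\mathcal E_B$ occurs, place $b(B)$ at the first index.

All hubs are present at the first $h^2$ indices. So the tail of every chosen edge is reached from $r$. Every node has at most one entering edge, and we have a complete tree. The expected number of edges of type $\tau$ at indices in $I-i$ is $g_\tau$. By symmetry, each of them has probability $g_\tau/(\mu-1)$. ∎

**Lemma 9.** *For every live edge $f=(\tau,i)$, we have $Y_f\in\mathcal K_{j+1}$.*

*Proof.* By (9) and (10), $Y_f/z_f$ is the point of a profile. In it, $Z$ is distributed as $\nu$ conditioned on containing $\tau$, and
$$g_{\tau'}=h^3y_{\tau'}+\frac{\Delta_{\tau\tau'}}{y_\tau},\qquad0\le w_t(B)\le p_t(B)\Big(1+\frac{\chi_{B,t}(\tau)}{y_\tau}\Big).$$
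By (6), we have $4h^2\le g_A\le8h^4$ and $\sum_{t\in B}g_{B,t}\le200h^5/s+2h\le3h$. So (a) holds. For (b) and (c), fix $B\in\mathcal L$. There are three cases.

*Case 1: $\tau=b(B)$.* Then $\zeta_B=1$ and $g_B=0$.

*Case 2: $\tau=m(B,t)$ for some $t$.* Then $\zeta_B=\rho_B\le0.06$ and $g_B=h^3y_B+2/(sy_\tau)\le0.02$. Moreover,
$$\sum_{t'}w_{t'}(B)\le\frac{2h}s+\frac2{sy_\tau}\le g_B\le h^3y_\tau+\frac{50h}{sy_\tau}=g_{B,t}.$$

*Case 3: any other $\tau$.* Given the hub of a branch, its types belonging to $B$ are independent of the presence of $\tau$. So $\zeta_B\le0.01$. Also $g_B=h^3y_B$ is at most $0.02$ and at most each $g_{B,t}$. Finally, $\chi_{B,t}(\tau)\ne0$ only if $\tau=a(\alpha(B,t))$, which by (D2) holds for at most one $t$. Hence $\sum_tw_t(B)\le2h/s+h/(2s)\le g_B$.

Lemma 8 now applies. ∎

The proof shows that $N_{\tau\tau'}/y_\tau\le8h^4$ for all live $\tau$ and $\tau'$. By symmetry of $N$,
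$$N_{\tau\tau'}\le8h^4y_{\tau'}.\tag{13}$$

To handle $Y_0-Y_f$, we split off complete trees that account for everything left at index $i$. The remainder is a state without that index.

**Lemma 10.** *For every live edge $f=(\tau,i)$, we have $Y_0-Y_f\in\mathcal K_{j+1}$.*

*Proof.* Define a vector $W$ as follows. The vector $\mu W$ equals $h^3$ at coordinate 0 and on $T$. On live edges, it equals $h^3p_t(B)$ at $Bt$, $y_{\tau'}$ at $(\tau',i)$, and $h^6y_{\tau'}/(\mu-1)$ at $(\tau',i')$ for $i'\neq i$. It is 0 elsewhere. We show that $Y_0-W$ and $W-Y_f$ both lie in $\mathcal K_{j+1}$.

First, $Y_0-W=(1-h^3/\mu)(1,z')$. Here $z'$ arises from our state by removing $i$ from $I$ and multiplying all weights $y_{\tau'}$ by
$$\frac{1-(1+h^6)/\mu}{1-h^3/\mu}\in\Big[1-\frac1{200R},\,1\Big].$$
This lowers $y_B$ by at most $1/(Rs)$, $y_A$ by at most $\sigma$, and $y_{B,t}$ by at most $1/s$. So $z'$ is the point of a state of age $j+1$.

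Second, let $\omega=h^3-y_\tau\in[h^3/2,h^3]$. Then $\mu(W-Y_f)/\omega$ is the point of a profile. Its random set $Z$ has distribution $\nu/\omega$ on the branches without $\tau$, and is empty otherwise. This is possible because $\nu$ has total mass at most $7h^2\le\omega$. By (9) and (13),
$$0\le w_t(B)\le2p_t(B),\qquad g_{\tau'}=\frac{h^6y_{\tau'}-N_{\tau\tau'}}\omega\in\Big[\tfrac12h^3y_{\tau'},\ 2h^3y_{\tau'}\Big].$$
Thus $2h^2\le g_A\le14h^4$ and $\sum_{t\in B}g_{B,t}\le400h^5/s\le1$, which gives (a). We have $\zeta_B\le y_B/\omega\le1/2$ and $g_B\le20h^3/s\le\min\{1/2,g_{B,t}\}$, which gives (b). Finally $\sum_tw_t(B)\le4h/s\le g_B$, which gives (c). Lemma 8 applies. ∎

*Proof of Lemma 5.* Lemma 6 gives $Y\succeq0$, and Lemmas 7, 9 and 10 cover the live edges. For any other edge $e$, the vectors $Y_e$ and $Y_0-Y_e$ are $0$ and $Y_0$ in some order. A state of age $j$ is also a state of age $j+1$, so $Y_0\in\mathcal K_{j+1}$. ∎

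This completes the proofs of Proposition 1 and of Theorems 2 and 4.

## 6 Rounding with a Flow for Every Edge

Extend (P1) as follows. For each edge $g$, add variables $u^g_e$ with $0\le u^g_e\le x_e$. Require $u^g$ to be a flow of value $x_g$ from $r$ to the head of $g$, with $u^g_g=x_g$. This is a relaxation: for a complete tree containing $g$, let $u^g$ be the rooted path ending in $g$, and otherwise let $u^g=0$. We write $y(\cdot)$ for the value of a linear expression at a point $y$.

As in [7], we reduce to the rounding theorem of Garg, Konjevod and Ravi [8], in the following form (see [7, Theorem 1]). Suppose capacities on a rooted tree of height $\ell$ support a unit flow from the root to each of $k$ groups of leaves. Then some rooted subtree meets all the groups and costs $O(\ell\log k)$ times the cost of the capacities.

*Proof of Theorem 5.* Let $y$ survive $\ell-1$ rounds. We define a weight $z_P$ for each rooted path $P$. We also define a point $y^P$ whenever $z_P>0$ and $P$ has fewer than $\ell$ edges.

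For the trivial path, let $z_P=1$ and $y^P=y$. For an extension $Pe$, let $z_{Pe}=z_P\,y^P(x_e)$. Let $y^{Pe}$ be the normalized row of $x_e$ in a fixed protection matrix of $y^P$. Extensions of paths of weight zero have weight zero.

Let $Q(g)$ be the set of rooted paths ending in $g$. Suppose $z_P>0$, the path $P$ ends at $v$, and the tail of $g$ lies in the layer of $v$ or a later one. We claim that
$$\sum_{P^*\in Q(g):\,P\subseteq P^*}z_{P^*}=z_P\cdot y^P\big(u^g(\delta^{out}(v))\big).\tag{14}$$
If the tail of $g$ lies in the layer of $v$, both sides equal $z_P\,y^P(x_g)$ when $g$ leaves $v$, and both are zero otherwise.

Otherwise, use induction on the number of layers in between, and consider an edge $e=vv'$. In the vector $Y_0-Y_{x_e}$, the coordinate $x_e$ vanishes, and hence so does $u^g_e$. In $y^{Pe}$, no other edge enters $v'$, by (2). Flow conservation therefore gives
$$z_P\,y^P(u^g_e)=z_{Pe}\,y^{Pe}(u^g_e)=z_{Pe}\,y^{Pe}\big(u^g(\delta^{out}(v'))\big),$$
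where all terms are zero if $z_{Pe}=0$. Summing over $e$ proves (14).

Now view $z$ as capacities on the tree of rooted paths. The edge from $P$ to $Pe$ has cost $c_e$ and capacity $z_{Pe}$, and the paths ending at a terminal form its group. For the trivial path, (14) says $\sum_{P^*\in Q(g)}z_{P^*}=y(x_g)$. So the capacities have the same cost as $y$, and the paths to each terminal $t$ have total weight 1.

By (14), the paths to $t$ that properly extend $P$ have total weight at most $z_P\,y^P(x(\delta^{in}(t)))=z_P$. Thus the capacities support a unit flow to every group. The subtree given by the rounding theorem maps to a DST solution of no greater cost. ∎
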